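\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bopt}{\beta_{\mathrm{opt}}}
\newcommand{\bstd}{\beta_{\mathrm{std}}}
\newcommand{\bgen}{\beta_{\mathrm{gen}}}

\title{Nearly Most Powerful Partial Conjunction Hypothesis Testing via Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Partial Conjunction Hypothesis (PCH) states that fewer than $r$ of $m$ base hypotheses are non-null. Standard PCH tests discard the $r-1$ smallest p-values and combine the rest. They can be very conservative, and recent work has sought power by removing this conservativeness. In this paper, we bound how much power there is to gain, in finite samples and uniformly in $r$, $m$ and the level. Suppose the non-null p-values occupy unknown positions and are drawn independently from a nonincreasing density. If the best standard test, possibly randomized, has power $\beta$, then no test that is valid for all nonincreasing non-null densities has power above $\beta+\beta\log(1/\beta)$. The excess term cannot be improved by more than a factor of five. The proof gives an approximate Neyman--Pearson lemma for PCH testing, with an explicit test that combines censored likelihood ratios. For many weak Gaussian signals, this test is conservative yet asymptotically most powerful, while the Fisher and Simes tests have power tending to zero. Finally, we prove that monotone tests remain nearly most powerful against arbitrary heterogeneous signals, up to a constant factor in the level.
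\end{abstract}

\section{Introduction}

\subsection{Motivation}
To claim that a finding replicates in at least $r$ of $m$ studies, or that every link of a causal chain is present, one must reject a Partial Conjunction Hypothesis (PCH). The usual tests are calibrated to the case of $r-1$ infinitely strong signals, and elsewhere in the null they may reject far less often than their level $\alpha$ allows. When $r=m$, the Max-P test rejects with probability $\alpha^m$ under the global null.

Liang, Zhang and Janson (2022) identify this conservativeness as a source of low power, and reduce it by conditioning on the most significant base statistics. Their work raises two questions. How much power can be gained by leaving the class of standard tests? What does a most powerful PCH test look like? Since the loss of Type I error can be exponential in $m$, one might expect the available gain to grow with the number of studies. We show that it does not.

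\subsection{Problem Statement}
We observe independent base p-values $p_1,\dots,p_m$, of which $r^\star$ are non-null, and test $H_0^{r/m}:r^\star<r$ for some $2\le r\le m$. Throughout,
\[
s=r-1,\qquad k=m-r+1 .
\]
Null p-values are uniform and non-null p-values have nonincreasing densities. This includes the \emph{Gaussian model}, in which $p_i$ is the two-sided p-value of $T_i\sim\mathcal N(\theta_i,1)$.

\begin{definition}[Power envelope]
Let $\cP$ be the set of product distributions on $(0,1)^m$ whose factors have nonincreasing densities, at least $k$ of them uniform. A test $\varphi:(0,1)^m\to[0,1]$ is valid at level $\alpha$ if $\EE_P\varphi\le\alpha$ for all $P\in\cP$. For an alternative $Q$, the power envelope $\bopt(\alpha)$ is the supremum of $\EE_Q\varphi$ over these tests.
\end{definition}

The envelope includes every test that meets the design objective of Liang et al.\ (2022), namely Type I error exactly $\alpha$ throughout the Gaussian null. Indeed, for such a test and a set $S$ of size $s$, the function $\int\varphi(p_S,u)\,du-\alpha$ has mean zero whenever $T_S\sim\mathcal N(\theta_S,I_s)$. By completeness it vanishes almost everywhere, so the test is valid over $\cP$.

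\subsection{Standard Tests for a Single PCH}
Let $p_{(1)}\le\dots\le p_{(m)}$ be the sorted p-values.

\begin{definition}[Standard tests]
A standard test of level $\alpha$ is $g(p_{(r)},\dots,p_{(m)})$, where $g:(0,1)^k\to[0,1]$ is symmetric and nonincreasing with $\int g\le\alpha$. A generalized standard test of level $\alpha$ is $\min_{|U|=k}g_U(p_U)$, where each $g_U:(0,1)^k\to[0,1]$ is nonincreasing with $\int g_U\le\alpha$. The suprema of their powers against $Q$ are $\bstd(\alpha)$ and $\bgen(\alpha)$.
\end{definition}

These are the tests of Benjamini and Heller (2008) and Wang and Owen (2019), with randomization allowed as in the Neyman--Pearson lemma. The Fisher and Simes tests are two choices of $g$. Each such test is bounded by a global null test applied to $k$ true nulls. It is therefore valid, and it remains so when null p-values are superuniform. Thus $\bstd\le\bgen\le\bopt$.

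\subsection{Existing Work on PCH Conservativeness and Optimality}
Wang and Owen (2019) show that generalized standard tests form a complete class among monotone tests, and that they become inadmissible once non-monotone tests are allowed. Whether such improvements are desirable has long been debated (Berger, 1989; Perlman and Wu, 1999). For $r=m=2$, Miles and Chambaz (2021) and van Garderen and van Giersbergen (2021) construct exact or nearly exact tests, and compute Bayes optimal tests or power envelopes numerically. The conditional PCH (cPCH) test of Liang et al.\ (2022) applies to general $r$ and $m$, and its power is studied by simulation. To our knowledge, no earlier result bounds the gain of an arbitrary PCH test over the standard ones uniformly in $r$ and $m$. Methods that share information across many PCH's (Wang et al., 2022; Liu and Lin, 2026) address a different problem.

Censoring the likelihood ratio is due to Huber (1965); see also Huber and Strassen (1973) and Rieder (1978). In that theory, each observation is contaminated independently. A PCH instead bounds the exact number of non-nulls. In the language of robust statistics, comparing $\bopt$ with $\bstd$ compares an adversary who inserts $s$ values without seeing the null p-values with one who sees them first. Known equivalences between such adversaries enlarge the sample (Blanc et al., 2022; Blanc and Valiant, 2024) or change the contamination rate by a constant factor (Vallinayagam et al., 2026). For composite alternatives in high dimensions, the two can be separated (Canonne et al., 2023). Our comparisons keep both $m$ and $r$ unchanged, which matters because $r$ defines the scientific claim.

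\subsection{Our Contributions}
Theorem~\ref{thm:main} places the power envelope between two explicit quantities, the lower of which is achieved by a censored likelihood ratio test of standard form. It implies that
\[
\bstd(\alpha)\ \le\ \bopt(\alpha)\ \le\ \bstd(\alpha)\log\frac{e}{\bstd(\alpha)}
\]
for all $r$, $m$ and $\alpha$, and all alternatives with independent, identically distributed signals at random positions. In particular, along any sequence of such problems, some valid test has power tending to one if and only if some standard test does. Section~\ref{sec:power} shows that the inequality has the right order, and that the gap vanishes in a weak signal regime where the Fisher and Simes tests fail. Theorem~\ref{thm:het} allows every signal its own distribution. Section~\ref{sec:limits} shows that two restrictions in these results cannot be removed.

\subsection{Notation}
We write $a\wedge b=\min(a,b)$ and $p_U=(p_i)_{i\in U}$. The $j$th elementary symmetric polynomial is $e_j$, the standard normal CDF is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Monotonicity of a function of several variables is meant coordinatewise. Integrals with no stated measure are Lebesgue integrals over a unit cube. The letter $C$ denotes absolute constants that may change from line to line.

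\section{The Censored PCH Test}

\subsection{Preliminaries}
\begin{definition}[Exchangeable alternative]
Let $w$ be a distribution on $\{r,\dots,m\}$ and $L$ a nonincreasing density on $(0,1)$. Under $Q(w,L)$, we draw $r^\star\sim w$ and a uniformly random set of $r^\star$ non-null indices. Given this set, the p-values are independent, with density $L$ at the non-null indices and uniform elsewhere.
\end{definition}

This covers a fixed number of Gaussian signals of common strength $\mu$, as in the single PCH simulations of Liang et al.\ (2022). There $L(p_i)=e^{-\mu^2/2}\cosh(\mu T_i)$, and we denote this density by $L^{\mu}$. It also covers random effects, and two-groups models conditioned on the PCH being false. For $c>0$, put
\[
F(c)=\int L\wedge c,\qquad L_c=\frac{L\wedge c}{F(c)} .
\]

\subsection{Methodological Motivation and Intuition}\label{sec:intuition}
One can bound the power of every valid test by introducing an oracle that names $s$ of the non-nulls. What remains is a global null problem for $k$ p-values, to which the Neyman--Pearson lemma applies. The bound is useful only if a test without the oracle can come close to it.

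We choose the oracle as follows. Give each non-null $p_i$ a latent \emph{height} $Y_i=V_iL(p_i)$, where the $V_i$ are independent uniforms. The pair $(p_i,Y_i)$ is then uniform on the region under the graph of $L$. This is a form of Khintchine's (1938) representation of monotone densities, and it has four immediate consequences:
\begin{itemize}
\item[(H1)] $Y_i$ has the continuous CDF $F$.
\item[(H2)] Given $Y_i=y$, $p_i$ is uniform on $\{L>y\}$, an interval with left endpoint $0$.
\item[(H3)] Given $Y_i\le c$, $p_i$ has density $L_c$.
\item[(H4)] If $Y_i\ge c$, then $L(p_i)\wedge c=c$.
\end{itemize}
The oracle reveals the $s$ largest heights and their indices. If the smallest revealed height is $c$, then by (H3) the oracle test sees the remaining p-values only through $L(p_i)\wedge c$. By (H4), all the revealed indices have the largest possible censored value. The oracle test is therefore unchanged if we discard the $s$ smallest p-values in place of the revealed ones. In other words, \emph{the oracle test is itself a standard test}. Its only advantage is knowledge of the single number $c$, and a guess of $c$ that errs on the low side costs little.

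\subsection{Formal Definition}
Let $\omega_j=w(s+j)/\binom{m}{s+j}$, and define the combining function
\begin{equation}\label{eq:f}
f_c(u_1,\dots,u_k)=\sum_{j=1}^k\omega_j\,e_j\big(L(u_1)\wedge c,\dots,L(u_k)\wedge c\big),
\qquad \ell_c=\frac{f_c}{\int f_c}.
\end{equation}
Let $g_c$ be the level-$\alpha$ Neyman--Pearson test of the uniform distribution against the density $\ell_c$. It equals one when $f_c$ exceeds a critical value, zero when $f_c$ is below it, and a constant at ties. Its power is $\beta_c=\int g_c\ell_c$. For $v\in(0,1)$, let $c(v)$ be the unique solution of
\begin{equation}\label{eq:cv}
\sum_{n=r}^m w(n)\,\PP\big(\mathrm{Bin}(n,1-F(c))\ge s\big)=v ,
\end{equation}
and put $b(v)=\beta_{c(v)}$.

\begin{definition}[Censored PCH test]
The level-$\alpha$ censored PCH test with index $v$ is the standard test $g_{c(v)}(p_{(r)},\dots,p_{(m)})$.
\end{definition}

When $r^\star=r$, it rejects for a large sum of censored likelihood ratios. When $r^\star=m$, it rejects for a large product.

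\begin{theorem}[Near optimality of the censored PCH test]\label{thm:main}
Let $2\le r\le m$, $\alpha\in(0,1)$ and $Q=Q(w,L)$. The censored PCH test with index $v$ has power at least $v\,b(v)$, and
\begin{equation}\label{eq:sandwich}
\sup_{0<v<1}v\,b(v)\ \le\ \bstd(\alpha)\ \le\ \bopt(\alpha)\ \le\ \int_0^1b(v)\,dv .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\bopt(\alpha)\le\bstd(\alpha)\log\big(e/\bstd(\alpha)\big)$.
\item[(b)] For every integer $K\ge1$, some standard test of level $K\alpha$ has power at least $\bopt(\alpha)-1/(2K)$.
\item[(c)] For every integer $K\ge1$, some nonrandomized standard test of level $2K^2\alpha$ has power at least $\bopt(\alpha)-1/K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $1-x\log(e/x)=\int_x^1\log(1/y)\,dy\ge(1-x)^2/2$, part (a) also compares Type II errors:
\[
1-\bstd(\alpha)\le\sqrt{2\,(1-\bopt(\alpha))}.
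\]

Like any Neyman--Pearson test, the censored test is tuned to an alternative. Because it is monotone, its guarantees extend to composite alternatives.

\begin{corollary}\label{cor:composite}
Consider the Gaussian model and fix $n\in\{r,\dots,m\}$.
\begin{enumerate}
\item[(a)] Parts (a)--(c) of Theorem~\ref{thm:main} hold with power replaced by minimum power over all $\theta$ that have at least $n$ entries of magnitude at least $\mu$.
\item[(b)] For every $w$ and integer $K\ge1$, a single standard test of level $K^2\alpha$ has power at least $\bopt(\alpha)-3/(2K)$ against $Q(w,L^\mu)$, simultaneously for all $\mu\ge0$.
\end{enumerate}
\end{corollary}

This corollary and the propositions below are proved in Appendix~\ref{app:rest}.

\section{Computing the Test and the Bound}
The polynomials $e_j(x_1,\dots,x_k)$ are the coefficients of $\prod_i(1+zx_i)$, so $f_c$ takes $O(k^2)$ operations for any $r$. Equation~\eqref{eq:cv} is a monotone equation in one variable. The critical value is a quantile of $f_c$ under $k$ independent uniforms, so no search over the null space is needed. The same holds for $b(v)$. One can therefore choose $v$ to maximize $v\,b(v)$ and use \eqref{eq:sandwich} to bound the loss of power in the problem at hand.

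Such a bound can be much tighter than part (a). For $r=m=2$, the upper bound in \eqref{eq:sandwich} has a closed form, derived in Appendix~\ref{app:rest}:
\begin{equation}\label{eq:two}
\bopt(\alpha)\le\Big(\int_0^\alpha L\Big)^2+\alpha\int_\alpha^1L^2 .
\end{equation}
The first term is the power of the Max-P test. For two Gaussian signals of strength $2$ and $\alpha=0.05$, that power is $0.266$, and no valid test exceeds $0.295$.

\section{Power Comparisons}\label{sec:power}

\subsection{Sharpness}
For $r=m=2$, the \emph{diagonal test} rejects when $p_1$ and $p_2$ lie in the same block $((j-1)\alpha,j\alpha]$; see Berger (1989), Wang and Owen (2019) and Miles and Chambaz (2021). It is valid, because it rejects with probability at most $\alpha$ when either p-value is fixed and the other is uniform. It attains \eqref{eq:two} when $1/\alpha$ is an integer and $L$ is constant on each block after the first. It also shows that the logarithm in Theorem~\ref{thm:main}(a) is needed.

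\begin{proposition}\label{prop:sharp}
Let $r=m=2$ and let $n\ge2$ be an integer with $n\alpha\le1$. For $L(u)=(4n\alpha u)^{-1/2}\one\{u<n\alpha\}$,
\[
\bstd(\alpha)=\bgen(\alpha)=\frac1n,\qquad \bopt(\alpha)\ge\frac1n\Big(1+\frac15\log n\Big).
\]
\end{proposition}

\subsection{Many Weak Signals}
The two ends of \eqref{eq:sandwich} agree asymptotically whenever $b(v)$ tends to a constant. This happens for many weak signals.

\begin{proposition}\label{prop:weak}
In the Gaussian model, fix $\alpha$, let $\theta_i^2=\lambda/\sqrt m$ for all $i$, and let $m\to\infty$ with $s/\sqrt m\to\rho\in(0,\lambda/2)$. For $Z\sim\mathcal N(0,1)$, define $x>0$ and $\kappa>0$ by
\[
\frac\lambda2\,\EE(Z^2-x)_+=\rho,\qquad \kappa^2=\frac{\lambda^2}{4}\operatorname{Var}(Z^2\wedge x).
\]
Then $\bopt(\alpha)\to\Phi(\kappa-z_\alpha)$. A sequence of censored PCH tests attains this limit, and its rejection probability under the global null has a limit strictly below $\alpha$. The powers of the Fisher and Simes PCH tests tend to zero.
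\end{proposition}

Here the entire loss of power comes from the choice of combining function. Once that is corrected, the test is still conservative, but removing its conservativeness gains nothing in the limit.

\section{Heterogeneous Signals}
When studies differ in size or expected effect, each $p_i$ has its own density $L_i$, and a good test should treat the studies differently. The natural comparison is then with generalized standard tests.

\begin{theorem}[Near optimality under heterogeneous signals]\label{thm:het}
There is an absolute constant $C$ such that, for all $2\le r\le m$, $\alpha\in(0,1)$ and $K\ge1$, and every product distribution $Q$ with nonincreasing densities $L_1,\dots,L_m$,
\[
\bopt(\alpha)\le\bgen(K\alpha)+CK^{-1/7}.
\]
\end{theorem}

This applies to every $\theta\in\mathbb R^m$ in the Gaussian model. Taking $K=\alpha^{-1/2}$ shows that if any sequence of valid tests has both error probabilities tending to zero, so does a sequence of generalized standard tests. Dividing a test by $K$ divides its level and power by $K$, so the theorem also gives $\bgen(\alpha)\ge\bopt(\alpha)^8/C$ with no change of level.

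The test is built from statistics of the form
\[
W=t^{-k}\prod_{i=1}^m\Big(\frac{L_i(p_i)}{c_i}\wedge1\Big),
\]
where the censoring points $c_i$ are chosen so that every factor has the same null mean $t$. Deleting any $s$ factors can only increase $W$, and leaves a product with mean one when the remaining p-values are null. No enumeration of subsets is needed. The proof is in Appendix~\ref{app:het}.

\section{Limits of the Comparison}\label{sec:limits}
Our theorems concern a single PCH and tests that are valid over all of $\cP$. Neither restriction can be dropped.

\begin{proposition}\label{prop:limits}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Consider $M$ independent pairs of p-values, and the null hypothesis that $H_0^{2/2}$ holds for every pair. Suppose all $2M$ p-values are independent with CDF $\sqrt u$. Every nonincreasing valid test has power at most $\alpha$, while some valid test has power tending to one as $M\to\infty$.
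\item[(b)] In the Gaussian model, let $\theta_i=\mu>0$ for all $i$, and let $m\to\infty$ with $s/m\to\gamma\in(1-e^{-\mu^2/2},1)$. Then $\bopt(\alpha)\to\alpha$, while some test that is valid over the Gaussian null alone has power tending to one.
\end{enumerate}
\end{proposition}

Part (a) shows that non-monotone statistics can be essential when evidence is pooled across PCH's. In part (b), the gain comes from exact normality of the non-null statistics, and it is unavailable to any test with exact Type I error throughout the Gaussian null. The cPCH test is calibrated in the Gaussian model and is not exact, so our bounds apply to it only with $\alpha$ replaced by its size over $\cP$.

We do not know the best constant in front of the excess term in Theorem~\ref{thm:main}(a), which lies between $1/5$ and $1$. We also do not know whether that inequality holds for $\bgen$ under heterogeneous signals.

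\section*{References}
{\small
Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64, 1215--1222.

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. \emph{J. Amer. Statist. Assoc.} 84, 192--199.

Blanc, G., Lange, J., Malik, A. and Tan, L.-Y. (2022). On the power of adaptivity in statistical adversaries. arXiv:2111.10352.

Blanc, G. and Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

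Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Statist. Soc. B} 70, 461--493.

Khintchine, A. Y. (1938). On unimodal distributions. \emph{Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.} 2, 1--7.

Liang, B., Zhang, L. and Janson, L. (2022). Powerful partial conjunction hypothesis testing via conditioning. arXiv:2212.11304.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

Perlman, M. D. and Wu, L. (1999). The emperor's new tests. \emph{Statist. Sci.} 14, 355--369.

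Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6, 1080--1094.

Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van Garderen, K. J. and van Giersbergen, N. (2021). A nearly similar powerful test for mediation. arXiv:2012.11342.

Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.} 50, 1890--1909.

Wang, J. and Owen, A. B. (2019). Admissibility in partial conjunction testing. \emph{J. Amer. Statist. Assoc.} 114, 158--168.
}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Attach heights to the non-nulls as in Section~\ref{sec:intuition}. By (H1) they are almost surely distinct. Let $S$ index the $s$ largest heights, and let $\hat c=\min_{i\in S}Y_i$. The left side of \eqref{eq:cv} is $\PP(\hat c\ge c)$. Since $F$ is continuous and strictly increasing until it reaches one, $\PP(\hat c\ge c(v))=v$, and $\hat c$ has the distribution of $c(V)$ for a uniform $V$.

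We use two lemmas, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:cond}
Given $(S,Y_S)$, the vectors $p_S$ and $p_{S^c}$ are independent. The $p_i$ with $i\in S$ are independent and uniform on $\{L>Y_i\}$, and $p_{S^c}$ has density $\ell_{\hat c}$.
\end{lemma}

\begin{lemma}\label{lem:mono}
If $c'\ge c>0$ and $g$ is bounded, symmetric and nonincreasing, then $\int g\ell_{c'}\ge\int g\ell_c$.
\end{lemma}

Lemma~\ref{lem:mono} gives $\beta_{c'}\ge\int g_c\ell_{c'}\ge\beta_c$, so $b$ is monotone and hence measurable.

\emph{Upper bound.} Let $\varphi$ be valid at level $\alpha$, and condition on $(S,Y_S)$. Let $\bar\varphi(u)$ be the average of $\varphi(p_S,u)$ over the conditional distribution of $p_S$. Combining that distribution with independent uniforms on $S^c$ gives a member of $\cP$, so $\int\bar\varphi\le\alpha$. By Lemma~\ref{lem:cond} and the Neyman--Pearson lemma,
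\[
\EE_Q[\varphi\mid S,Y_S]=\int\bar\varphi\,\ell_{\hat c}\le\beta_{\hat c}.
\]
Taking expectations gives $\EE_Q\varphi\le\EE\beta_{\hat c}=\int_0^1b(v)\,dv$.

\emph{Lower bound.} Fix $c>0$ and suppose $\hat c\ge c$. By (H4), deleting $S$ removes $s$ copies of $c$ from the list $(L(p_i)\wedge c)_{i=1}^m$, and $c$ is the largest value in that list. Because $L\wedge c$ is nonincreasing, deleting the $s$ smallest p-values also removes $s$ copies of $c$. Hence $g_c(p_{(r)},\dots,p_{(m)})=g_c(p_{S^c})$. The two lemmas now give
\begin{equation}\label{eq:key}
\EE_Q\big[g_c(p_{(r)},\dots,p_{(m)})\mid S,Y_S\big]=\int g_c\ell_{\hat c}\ge\beta_c
\qquad\text{on }\{\hat c\ge c\}.
\end{equation}
For $c=c(v)$ this event has probability $v$, so the power is at least $v\,b(v)$. This proves \eqref{eq:sandwich}.

\emph{Part (a).} Write $\beta=\bstd(\alpha)$. By \eqref{eq:sandwich}, $b(v)\le1\wedge(\beta/v)$. The integral of this bound over $(0,1)$ is $\beta+\beta\log(1/\beta)$.

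\emph{Part (b).} For $u\in(0,1)$, put $v_0=0$ and $v_j=(j-u)/K$ for $j=1,\dots,K$. The function $g=\max_{1\le j\le K}g_{c(v_j)}$ defines a standard test of level $K\alpha$. With $c(0)=\infty$, the event $\{c(v_j)\le\hat c<c(v_{j-1})\}$ has probability $v_j-v_{j-1}$. Applying \eqref{eq:key} on each of these events, the power is at least
\[
\sum_{j=1}^K(v_j-v_{j-1})\,b(v_j)\ \ge\ \frac1K\sum_{j=1}^Kb\Big(\frac{j-u}{K}\Big)-\frac uK .
\]
The average of the right side over $u$ is $\int_0^1b-1/(2K)\ge\bopt(\alpha)-1/(2K)$. Some $u$ does at least as well as the average.

\emph{Part (c).} Replace the function $g$ from part (b) by $\one\{g\ge1/(2K)\}$. This indicator lies between $g-1/(2K)$ and $2Kg$, which gives the stated power and level. \qed

\section{Proof of Theorem~\ref{thm:het}}\label{app:het}
We lower all the censoring points together in small steps, and mark an index once its height exceeds its censoring point. The oracle stops when exactly $s$ indices are marked. We then show that it would do nearly as well to stop at any of the next several marks, which lets a test average over the stopping point. We need the following lemma, discussed in Appendix~\ref{app:lemmas}.

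\begin{lemma}\label{lem:pb}
Let $X$ be a vector of independent Bernoulli variables, with sum $D$ and $\pi(x)=\PP(D=x)$.
\begin{enumerate}
\item[(a)] For all $x$, $\pi(x)\le C/\sqrt{\operatorname{Var}D}$ and $|\pi(x+1)-\pi(x)|\le C/\operatorname{Var}D$.
\item[(b)] If $h$ is nondecreasing, then $\EE[h(X)\mid D=x]$ is nondecreasing in $x$ on the support of $\pi$.
\end{enumerate}
\end{lemma}

It suffices to prove, for every integer $R\ge4$, that
\begin{equation}\label{eq:goal}
\bopt(\alpha)\le\bgen(3R^7\alpha)+C/R .
\end{equation}
The theorem then follows with $R=\lfloor(K/3)^{1/7}\rfloor$, after enlarging $C$ to cover $R<4$. Replacing each $L_i$ by $(1-\epsilon)L_i+\epsilon$ changes the power of every test by at most $m\epsilon$. We may therefore assume that $a_i=\inf L_i>0$. Give every index an independent height $Y_i=V_iL_i(p_i)$, so that (H1)--(H4) hold with $L_i$ in place of $L$.

\subsection*{Step 1: The censoring points}
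The function $t_i(c)=\int(L_i/c)\wedge1$ equals one on $(0,a_i]$, and decreases continuously and strictly to zero on $[a_i,\infty)$. Solve $t_1(c_1)=\dots=t_m(c_m)=t$ as $t$ increases from $0$ to $1$, and then move linearly from $(a_1,\dots,a_m)$ toward the origin. This is a continuous, coordinatewise decreasing path on which the $t_i(c_i)$ are all equal. Along it, $\sum_i\PP(Y_i>c_i)$ is continuous and nondecreasing, with limits $0$ and $m$.

Put $\eta=R^{-3}$. For $1\le j<m/\eta$, choose a point $(c_{1j},\dots,c_{mj})$ on the path at which this sum equals $j\eta$. Let $\tau_j$ be the common value of the $t_i(c_{ij})$. Define
\[
\psi_{ij}=\frac{L_i(p_i)}{c_{ij}}\wedge1,\qquad
W_j=\tau_j^{-k}\prod_{i=1}^m\psi_{ij},\qquad
X_{ij}=\one\{Y_i>c_{ij}\},\qquad D_j=\sum_iX_{ij},
\]
with $X_{i0}=0$. Index $i$ is \emph{marked} at step $j$ if $X_{ij}=1$, and in that case $\psi_{ij}=1$ by (H4). Let $\Delta_j=D_j-D_{j-1}$ and $q_{ij}=\PP(X_{ij}-X_{i,j-1}=1)$, so that $\sum_iq_{ij}=\eta$.

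\subsection*{Step 2: The test}
Let $\sigma^2=1+\operatorname{Var}D_{s/\eta}$, and set
\[
\cJ=\{1\le j<m/\eta:\ |j\eta-s|\le R\sigma\},\qquad N=\lceil\sigma/R^2\rceil,\qquad A=\frac1{R\alpha}.
\]
Then $|\cJ|\le3R\sigma/\eta$. Define
\[
\varphi^\star=1\wedge\frac1N\sum_{j\in\cJ}\one\{W_j>A\}.
\]
For $|U|=k$, let $g_U(p_U)$ be the same expression with every $\psi_{ij}$, $i\notin U$, replaced by one. Then $g_U$ is nonincreasing and $g_U\ge\varphi^\star$. Each modified $W_j$ has mean one when $p_U$ is uniform, so Markov's inequality gives
\[
\int g_U\le\frac{|\cJ|}{NA}\le3R^7\alpha .
\]
Hence $\EE_Q\varphi^\star\le\bgen(3R^7\alpha)$.

\subsection*{Step 3: The number of marks}
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$ and the marks are nested,
\begin{equation}\label{eq:var}
|\operatorname{Var}D_j-(\sigma^2-1)|\le|j\eta-s| .
\end{equation}
Let $j\in\cJ$, and let $D'$ be obtained from $D_j$ by deleting at most two terms and replacing some of the $X_{lj}$ by $X_{l,j-1}$. This changes the variance by at most $1/2+\eta\le1$. If $\sigma\ge4R$, then $\operatorname{Var}D'\ge\sigma^2-2-R\sigma\ge\sigma^2/2$, so Lemma~\ref{lem:pb}(a) gives
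\begin{equation}\label{eq:smooth}
|\PP(D'=x+1)-\PP(D'=x)|\le C/\sigma^2\qquad\text{if }\sigma\ge4R .
\end{equation}
It also gives the following bound, which is trivial when $\sigma<4R$ and so holds in all cases:
\begin{equation}\label{eq:flat}
\PP(D'=x)\le CR/\sigma .
\end{equation}

Define $E_{jn}=\{\Delta_j=1,\ D_j=s+n\}$. These events are disjoint in $j$ for fixed $n$, and disjoint in $n$ for fixed $j$. We claim that
\begin{equation}\label{eq:hit}
\sum_{j\in\cJ}\PP(E_{j0})\ge1-C/R .
\end{equation}
Let $\hat\jmath$ be the first step with $D_j\ge s$, taken to be infinite if there is none. If no $E_{j0}$ with $j\in\cJ$ occurs, then either $\hat\jmath\notin\cJ$, or $\hat\jmath\in\cJ$ and $\Delta_{\hat\jmath}\ge2$.

In the first case, $D_{j_-}\ge s$ or $D_{j_+}<s$, where $j_-=\min\cJ-1$ and $j_+=\max\cJ$. If $j_-=0$, the former is impossible. If $j_+=m/\eta-1$, the latter has probability at most $\EE(m-D_{j_+})=\eta$. Otherwise, the relevant mean is at a distance $d\ge R\sigma/2$ from $s$. By \eqref{eq:var} and Chebyshev's inequality, the probability is then at most $(\sigma^2+d)/d^2\le C/R$.

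In the second case, suppose $\hat\jmath=j$. Add the new marks of step $j$ in increasing order of index. Let $i$ be the one that brings the count to $s$, and let $i'$ be another new mark. Then
\[
\sum_{l<i,\ l\ne i'}X_{lj}+\sum_{l>i,\ l\ne i'}X_{l,j-1}\in\{s-2,s-1\}.
\]
For fixed $i$ and $i'$, this sum is independent of $(Y_i,Y_{i'})$. By \eqref{eq:flat} and a union bound, the second case has probability at most
\begin{equation}\label{eq:double}
\sum_{j\in\cJ}\sum_{i\ne i'}q_{ij}q_{i'j}\frac{CR}{\sigma}\ \le\ |\cJ|\,\eta^2\,\frac{CR}{\sigma}\ \le\ \frac CR .
\end{equation}
This proves \eqref{eq:hit}.

\subsection*{Step 4: The oracle bound}
Let $\varphi$ be valid at level $\alpha$. Condition on $E_{j0}$, on the set $S$ marked at step $j$, and on $Y_S$. The only condition this places on an index $i\notin S$ is $Y_i\le c_{ij}$. By (H2) and (H3), the conditional distribution $Q'$ of $p$ is therefore a product. Its factors on $S$ are uniform on intervals starting at zero, and its other factors have densities $\psi_{ij}/\tau_j$.

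Replace the latter factors by uniforms to obtain $P'\in\cP$. Since $\psi_{ij}=1$ on $S$, we have $dQ'/dP'=W_j$, and so
\[
\EE_{Q'}\varphi\le A\,\EE_{P'}\varphi+Q'(W_j>A)\le1/R+Q'(W_j>A).
\]
Write $u_n=\sum_{j\in\cJ}\PP(E_{jn},\,W_j>A)$. Averaging and using \eqref{eq:hit} gives
\begin{equation}\label{eq:oracle}
\bopt(\alpha)\le u_0+C/R .
\end{equation}

\subsection*{Step 5: Stopping later}
Let
\[
\tilde u_n=\sum_{j\in\cJ}\EE\big[\Delta_j\one\{D_j=s+n,\ W_j>A\}\big].
\]
We have $0\le\Delta_j-\one\{\Delta_j=1\}\le\Delta_j(\Delta_j-1)$. Expanding the last product over pairs of new marks, and arguing as in \eqref{eq:double}, gives $u_n\le\tilde u_n\le u_n+C/R$.

Let $D_j^{-i}$ and $W_j^{-i}$ denote $D_j$ and $W_j$ with the $i$th term or factor omitted. A marked index has $\psi_{ij}=1$, so independence gives
\[
\tilde u_n=\sum_{j\in\cJ}\sum_iq_{ij}\,\PP\big(D_j^{-i}=s-1+n,\ W_j^{-i}>A\big).
\]
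Fix $i$ and $j$, and put $\pi(x)=\PP(D_j^{-i}=x)$ and $\xi(x)=\PP(W_j^{-i}>A\mid D_j^{-i}=x)$. Given the marks $(X_{lj})_{l\ne i}$, the factors $\psi_{lj}$ are independent, and marking $l$ sets its factor to the largest possible value. The conditional probability that $W_j^{-i}>A$ is thus nondecreasing in the marks. By Lemma~\ref{lem:pb}(b), $\xi$ is nondecreasing. Therefore
\[
\pi(x+n)\,\xi(x+n)\ge\pi(x)\,\xi(x)-|\pi(x+n)-\pi(x)| ,
\]
which also holds trivially if $\pi(x)$ or $\pi(x+n)$ is zero.

If $1\le n<N$, then $n<\sigma/R^2$, and in particular $\sigma>R^2\ge4R$. So \eqref{eq:smooth} applies, and
\[
\tilde u_0-\tilde u_n\le|\cJ|\,\eta\,\frac{Cn}{\sigma^2}\le\frac CR .
\]
Thus $u_0\le u_n+C/R$ for all $0\le n<N$.

Finally, the two disjointness properties of the events $E_{jn}$ give the pointwise bound
\[
\frac1N\sum_{n=0}^{N-1}\sum_{j\in\cJ}\one_{E_{jn}}\one\{W_j>A\}\ \le\ 1\wedge\frac1N\sum_{j\in\cJ}\one\{W_j>A\}=\varphi^\star .
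\]
Taking expectations yields $u_0\le\EE_Q\varphi^\star+C/R$. Together with \eqref{eq:oracle} and Step 2, this proves \eqref{eq:goal}. \qed

\section{Lemmas for Proving Theorems~\ref{thm:main} and~\ref{thm:het}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:cond}}
Fix a set $S_0$ of size $s$ and a nonempty $I\subseteq S_0^c$. The non-null set is $S_0\cup I$ with probability $\omega_{|I|}$. Given this, the event $\{S=S_0\}$ says that $Y_i<c$ for all $i\in I$, where $c=\min_{i\in S_0}Y_i$. Each non-null pair $(p_i,Y_i)$ has density $\one\{0<y_i<L(p_i)\}$, and integrating this over $y_i<c$ gives $L(p_i)\wedge c$. Summing over $I$, the joint density of $(p,Y_{S_0})$ on $\{S=S_0\}$ is
\[
\prod_{i\in S_0}\one\{0<y_i<L(p_i)\}\ \sum_{I}\omega_{|I|}\prod_{i\in I}\big(L(p_i)\wedge c\big).
\]
The sum equals $f_c(p_{S_0^c})$. For fixed $y$, this density factorizes as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}
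Since $g$ is symmetric, $\int g\ell_c$ is the mean of $g$ in the following experiment. Draw $j$ with probability proportional to $\omega_j\binom kjF(c)^j$. Then draw the first $j$ coordinates from $L_c$ and the others uniformly, all independently.

Changing $c$ to $c'$ multiplies the weight of $j$ by $(F(c')/F(c))^j$, so $j$ becomes stochastically larger. The ratio $L_{c'}/L_c$ is nonincreasing on their common support, so $L_{c'}$ is stochastically smaller than $L_c$. In turn, $L_c$ is nonincreasing and hence stochastically smaller than the uniform distribution. The two experiments can therefore be coupled so that every coordinate is at least as small under $c'$ as under $c$. \qed

\subsection{Proof of Lemma~\ref{lem:pb}}
Let $q_l=\EE X_l$. For $|t|\le\pi$,
\[
|\EE e^{itD}|=\prod_l\big(1-2q_l(1-q_l)(1-\cos t)\big)^{1/2}\le\exp\big(-2t^2\operatorname{Var}D/\pi^2\big).
\]
Part (a) follows by Fourier inversion, using $|e^{-it}-1|\le|t|$ for the difference. Part (b) is the monotonicity theorem of Efron (1965) for independent variables with log-concave mass functions, applied to Bernoulli variables. \qed

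\section{Remaining Proofs}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:composite}}
(a) Let $Q$ be the exchangeable alternative with $r^\star=n$ and density $L^\mu$. It is a mixture of alternatives in the stated class, so the minimum power of any test is at most its power against $Q$. For a standard test the two are equal, because its power is symmetric in $\theta$ and nondecreasing in each $|\theta_i|$. Now apply Theorem~\ref{thm:main} to $Q$.

(b) Write $\beta(\mu)$ for the envelope at $Q(w,L^\mu)$. It is continuous, since this distribution is continuous in $\mu$ in total variation. For each $j\in\{1,\dots,K\}$ such that $\{\mu\ge0:\beta(\mu)\ge j/K\}$ is nonempty, let $\mu_j$ be its minimum. Take the test of Theorem~\ref{thm:main}(b) at $\mu_j$. Its power is at least $j/K-1/(2K)$ for every $\mu\ge\mu_j$. The maximum of these tests is a standard test of level $K^2\alpha$. At a given $\mu$, use $j=\lfloor K\beta(\mu)\rfloor$; there is nothing to prove if $j=0$. \qed

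\subsection{Proof of \eqref{eq:two} and Proposition~\ref{prop:sharp}}
Let $r=m=2$. Since $\ell_c=L_c$ is nonincreasing, $\beta_c=\int_0^\alpha L_c$. By Lemma~\ref{lem:cond},
\[
\int_0^1b=2\,\PP(p_1\le\alpha,\ Y_1<Y_2).
\]
The part of this with $p_2\le\alpha$ equals $(\int_0^\alpha L)^2$ by symmetry. If $p_2>\alpha$, then $Y_2\le L(u)$ for all $u\le\alpha$, so $\PP(p_1\le\alpha,\,Y_1<Y_2\mid p_2,Y_2)=\alpha Y_2$. The remaining part is therefore $2\alpha\,\EE[Y_2\one\{p_2>\alpha\}]=\alpha\int_\alpha^1L^2$. This proves \eqref{eq:two}.

In Proposition~\ref{prop:sharp}, each $p_i$ has CDF $\sqrt{u/(n\alpha)}$ on $(0,n\alpha)$. So $p_{(2)}$ is uniform on $(0,n\alpha)$ and independent of the index $J$ at which it occurs. A generalized standard test is at most $g_{\{J\}}(p_{(2)})$, which has mean at most $1/n$. The Max-P test attains this value. The diagonal test has power
\[
\frac1n\sum_{j=1}^n\big(\sqrt j-\sqrt{j-1}\big)^2\ \ge\ \frac1n\Big(1+\sum_{j=2}^n\frac1{4j-2}\Big).
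\]
For $j\ge2$ we have $\log\frac{j}{j-1}\le\frac1{\sqrt{j(j-1)}}\le\frac5{4j-2}$. Summing over $j$ gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}
We use local asymptotic normality in the following form (van der Vaart, 1998, Chapters 6--7). Suppose $1+G_m/\sqrt m$ are densities and $G_m\to G\ne0$ in $L^2$. Then the log likelihood ratio of $m(1+o(1))$ independent observations converges in distribution to $\mathcal N(-\|G\|^2/2,\|G\|^2)$ under the null, the two sequences are mutually contiguous, and the Neyman--Pearson power tends to $\Phi(\|G\|-z_\alpha)$.

Regard the p-value density $L$ as a function of $Z$. Its Hermite expansion shows that
\[
h_m=\sqrt m\,(L-1)\longrightarrow h=\lambda(Z^2-1)/2\quad\text{in }L^2 .
\]
Put $y=\lambda(x-1)/2$, so that $\EE(h-y)_+=\rho$ and $\EE(h\wedge y)=-\rho$. The number of heights above $1+y'/\sqrt m$ is binomial with mean $\sqrt m\,\EE(h_m-y')_+$. Since $\EE(h-y')_+$ is strictly decreasing in $y'$, Chebyshev's inequality gives $\sqrt m\,(\hat c-1)\to y$ in probability. Hence $\sqrt m\,(c(v)-1)\to y$ for every fixed $v$, and also along some sequence $v_m\to1$. In either case,
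\[
\sqrt m\,(L_{c(v)}-1)\longrightarrow(h\wedge y)+\rho\quad\text{in }L^2 ,
\]
and the limit has norm $\kappa$. So $b(v)\to\Phi(\kappa-z_\alpha)$. By dominated convergence and Theorem~\ref{thm:main}, both the envelope and the power of the test with index $v_m$ have this limit.

Let $c=c(v_m)$. Under the global null, with probability tending to one, more than $s$ p-values satisfy $L(p_i)\ge c$. On that event,
\[
\log\ell_c(p_{(r)},\dots,p_{(m)})=\sum_{i=1}^m\log L_c(p_i)-s\log\frac{c}{F(c)} .
\]
The subtracted term tends to $\rho(y+\rho)$, which is positive because $y>\EE(h\wedge y)$. The critical value tends to $-\kappa^2/2+\kappa z_\alpha$. The rejection probability therefore tends to $\Phi(-z_\alpha-\rho(y+\rho)/\kappa)<\alpha$.

By contiguity, it suffices to show that the Fisher and Simes tests reject with vanishing probability under the global null. There,
\[
\sum_{i\ge r}\log(1/p_{(i)})\le m+O_P(\sqrt m)-s\log(1/p_{(s)}),
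\]
with $p_{(s)}\to0$ in probability, while Fisher's critical value is $m+O(\sqrt m)$. The Simes p-value is at least $(k/m)\min_{i>s}mp_{(i)}/i$. This tends to one in probability, by the representation of uniform order statistics through partial sums of exponentials and the strong law of large numbers. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}
(a) In each pair, the larger p-value is uniform and independent of its position. Replace the smaller one by an independent $\mathrm{Unif}(0,\epsilon)$ variable. The resulting distribution is a mixture of null distributions. With probability tending to one as $\epsilon\to0$, no p-value has increased. So a nonincreasing valid test has power at most $\alpha$.

On the other hand, the variables $(\frac12-p_{1j})(\frac12-p_{2j})$ are independent and bounded by $1/4$ in magnitude. They have mean zero under every null and mean $1/36$ under the alternative. By Hoeffding's inequality, rejecting when their sum exceeds $\sqrt{M\log(1/\alpha)/8}$ is valid and has power tending to one.

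(b) Here $\inf L=e^{-\mu^2/2}$, and the number of heights above this value is $\mathrm{Bin}(m,1-e^{-\mu^2/2})$. So $\hat c\le\inf L$ with probability tending to one. On that event $\ell_{\hat c}\equiv1$ and $\beta_{\hat c}=\alpha$, and \eqref{eq:sandwich} gives $\bopt(\alpha)\to\alpha$.

For the Gaussian test we use the Fourier method of Jin (2008). With $t=\pi/\mu$, the statistic
\[
\frac12\sum_{i=1}^m\big(1-e^{t^2/2}\cos(tT_i)\big)
\]
has independent bounded summands and mean $\sum_i\sin^2(t\theta_i/2)$. This mean is at most $s$ under the Gaussian null and equals $m$ under the alternative. Hoeffding's inequality gives a level-$\alpha$ test with critical value $s+O(\sqrt m)$ and power tending to one. \qed

\end{document}
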